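# Causal Discovery Beyond Small d-Separating Sets: Fixed-Parameter Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery removes an edge by conditioning on a d-separating set, at a cost exponential in the size of that set. This paper bounds the amount of data needed by a different quantity: the *confounding number* $\tau$, the largest number of internally disjoint common-cause paths between two variables. It can be constant even when in-degrees and smallest d-separating sets are polynomially large.

We consider $n$ fully observed variables with $B$ values each and no parametric model, and assume that the dependencies to be detected have averaged conditional covariance at least $\varepsilon$. We prove that (i) given a bound on $\tau$, a total of $B^{f(\tau)}(n/\varepsilon)^{\mathcal O(1)}$ samples suffice to recover the causal graph if a causal order is known, and its Markov equivalence class under strong faithfulness otherwise, (ii) $f(\tau)$ can be replaced by $\mathcal O(\kappa^2)$ if no two variables are joined by more than $\kappa$ vertex-disjoint paths, and (iii) with a known order, $B\ge4$ and $\varepsilon=1/(16n^2)$, *every* causal graph needs $B^{\Omega(\tau)}$ samples to be distinguished from some graph that differs in one arc.

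The upper bounds concern samples and not running time. We show that statistical-query algorithms need $2^{\Omega(\sqrt n)}$ queries already for $\tau\le4$.

## 1 Introduction

Causal discovery asks for the directed acyclic graph behind a set of observations. The PC algorithm and its relatives [Spirtes *et al.*, 2000] certify that two variables are non-adjacent by finding a set $S$ that renders them independent. If each variable takes $B$ values, the test must deal with $B^{|S|}$ assignments, and most of these never occur in a dataset of reasonable size.

Ganian, Korchemna and Szeider [2024] captured this obstacle in an oracle model that charges for each assignment, and asked which graphs avoid it. They showed that a bound on the number of *edge*-disjoint paths between any two variables gives small d-separating sets. When that bound holds in a known super-structure, it also gives a fixed-parameter algorithm. A bound on *vertex*-disjoint paths does not suffice: their fractal graphs have vertex separators of size 3 but require d-separating sets of size $\Omega(\sqrt n)$.

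Such lower bounds apply to one way of using the data. They leave open whether the data itself is insufficient, which leads to three questions.

**Q1** *Which structural properties of the causal graph guarantee that polynomially many samples suffice?* Bounded in-degree makes all probability tables learnable. The interesting case is that of tables far too large to learn.

**Q2** *Is a bound on vertex-disjoint paths enough?* This is where conditioning on small sets is known to fail.

**Q3** *Which obstacles apply to all algorithms?* We would like a lower bound for each individual graph, and we would like to know whether few samples imply fast algorithms.

### 1.1 Results

A *confounding path* between $X$ and $Y$ has the form $X\leftarrow\cdots\leftarrow W\rightarrow\cdots\rightarrow Y$ with $W\notin\{X,Y\}$. The *confounding number* $\tau(\mathcal D)$ is the largest number of internally vertex-disjoint confounding paths between two vertices of $\mathcal D$. Let $\kappa(\mathcal D)$ be the analogous number for arbitrary paths in the skeleton, with an edge counting as a path. Then $\tau$ is at most the maximum in-degree and at most $\kappa$, which in turn is at most the edge-connectivity parameter above.

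Finite samples require a margin. We assume that the relevant dependencies have strength at least $\varepsilon$, measured by averaged conditional covariance (Section 2). If a causal order is known, only the arcs need this margin. Otherwise we require it of all d-connections, which is a form of strong faithfulness.

**Addressing Q1:** Under these assumptions, causal discovery has fixed-parameter sample complexity with respect to $\tau$. Given a bound on $\tau$, it takes $B^{f(\tau)}(n/\varepsilon)^{\mathcal O(1)}$ samples to recover the graph if the order is known (Theorem 8), and its Markov equivalence class if not (Theorem 10). The exponent of $n$ is an absolute constant, and no super-structure or degree bound is needed.

The core is a compression theorem that needs no margin (Theorem 4). If $\tau$ is bounded, then the joint distribution of the parents of any variable can be approximately described with polynomially many bits. This holds although the distribution and the tables generating it may have exponentially many entries.

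**Addressing Q2:** Since $\tau\le\kappa$, the answer is yes. Our $f$ is doubly exponential, so we give a separate argument which yields $B^{\mathcal O(\kappa^2)}(n/\varepsilon)^{\mathcal O(1)}$ samples (Theorems 6, 8 and 10). In particular, the fractal graphs need a number of samples polynomial in $n$, $B$ and $1/\varepsilon$.

**Addressing Q3:** For a known order, $B\ge4$ and an inverse-quadratic margin, every graph requires $B^{\Omega(\tau)}$ samples (Theorem 12). Hence, in the ordered setting, an algorithm that is correct on all graphs can be sample-efficient on a class of graphs if and only if $\tau$ is bounded on that class (Corollary 13). Without an order, we prove the lower bound for one family of graphs. Finally, statistical-query algorithms need $2^{\Omega(\sqrt n)}$ queries on instances for which polynomially many samples suffice (Theorem 14).

### 1.2 Related Work

To our knowledge, previous sample bounds for discrete networks with unrestricted tables are exponential in the in-degree or in the size of a Markov boundary [Friedman and Yakhini, 1996; Brenner and Sontag, 2013; Gao and Aragam, 2021]. Their goals and margins differ from ours. For a general distribution, testing conditional independence takes a number of samples exponential in $|S|$ [Canonne *et al.*, 2018]. Choo *et al.* [2024] address the analogous problem for causal effects by searching for smaller adjustment sets. We do not shrink the conditioning sets.

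Korhonen *et al.* [2024] showed that pairwise vertex connectivity determines the size of the tests needed for Markov networks, and noted that this fails for Bayesian networks. Shiragur *et al.* [2024] and Franquesa Monés *et al.* [2026] reduce the number of oracle tests by growing an ancestral set, while allowing large conditioning sets. The rejection rules in Theorem 10 are adapted from their work.

Several of our tools are known. That knowledge of $P(X\mid S)$ enables inference with high-dimensional $S$ is central to Robins and Ritov [1997] and Candès *et al.* [2018]. Our contribution is that the graph alone can make this conditional distribution learnable. We also use trek separation [Sullivant *et al.*, 2010], the sampler of Li and El Gamal [2018], and the boosting argument of Trevisan *et al.* [2009]. The idea of fixing randomness until all other tables become small comes from Nisan and Wigderson [1994]. Lemma 2 is in the spirit of important separators [Marx, 2006], and the first step of Lemma 5 is close to results of Weißauer [2019].

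## 2 Preliminaries

A *causal graph* $\mathcal D$ is a directed acyclic graph on $n$ variables, each with domain $[B]=\{1,\dots,B\}$, where $B\ge2$. We write $\mathrm{pa}(v)$ for the parents of $v$. A set is *ancestral* if it contains the parents of all its members. A distribution *for* $\mathcal D$ has the form $P(x)=\prod_vT_v(x_v\mid x_{\mathrm{pa}(v)})$, where the *tables* $T_v$ are arbitrary conditional distributions. Algorithms receive independent samples of all variables.

Throughout, $0<\delta,\varepsilon\le1/2$, constants hidden in $\mathcal O(\cdot)$ are absolute, and $f$ is a computable function that may differ between statements.

**d-Separation.** We use three standard facts.

- **(D1)** $S$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph of the smallest ancestral set containing $S\cup\{X,Y\}$ [Lauritzen *et al.*, 1990].
- **(D2)** Two causal graphs are *Markov equivalent* (have the same d-separations and distributions) if and only if they have the same skeleton and v-structures [Verma and Pearl, 1990].
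- **(D3)** If $S$ d-separates $X$ from $W$, but neither of them from $Y$, then $S\cup\{Y\}$ does not d-separate $X$ from $W$ [Pearl, 1988].

**Margins.** We measure dependence by

$$\mathrm{dep}(X,Y\mid S)=\sum_{x,y}\bigl|\mathbb E\,\mathrm{Cov}(\mathbf 1_{X=x},\mathbf 1_{Y=y}\mid S)\bigr|.$$

This discrete analogue of partial covariance is built from the quantity estimated by the test of Shah and Peters [2020]. It vanishes under conditional independence. It is at least $|\mathbb E\,\mathrm{Cov}(g(X),g'(Y)\mid S)|$ for all $g,g'$ with values in $[-1,1]$. A distribution for $\mathcal D$ is

- *$\varepsilon$-detectable*, with respect to a topological order, if $\mathrm{dep}(X,Y\mid S)\ge\varepsilon$ for every arc $X\to Y$ and every set $S$ of predecessors of $Y$ with $X\notin S$;
- *$\varepsilon$-faithful* if $\mathrm{dep}(X,Y\mid S)\ge\varepsilon$ whenever $S$ does not d-separate $X$ from $Y$.

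These conditions are stronger than the corresponding margins on conditional mutual information, since covariances may cancel across assignments. Like other forms of strong faithfulness [Uhler *et al.*, 2013], the second can force $\varepsilon$ to be very small in large graphs. The first can be met with $\varepsilon=1/(16n^2)$ in every graph (Lemma 11).

**Cuts and Rank.** Fix a target set $Z$. A vertex is *behind* a set $C$ if every directed path from it to $Z$ meets $C$, endpoints included. The *rank* of a set $A$ is the least size of a set $C$ such that all of $A$ is behind $C$. This is the rank function of a matroid [Mason, 1972]. We write $\mathrm{cl}$ for its closure operator and call closed sets *flats*. Every vertex behind $C$ lies in $\mathrm{cl}(C)$.

**Covers.** Let $\mathcal D^Z$ be $\mathcal D$ together with a new sink $r$ whose parent set is $Z$. A *$\delta$-cover* for $(\mathcal D,Z)$ is a finite set $\mathcal N$ of distributions on $[B]^Z$ such that the $Z$-marginal of every distribution for $\mathcal D$ is within total variation distance $\delta$ of a member of $\mathcal N$. Its *length* is $\log_2|\mathcal N|$.

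It suffices to prove that short covers exist. Indeed, consider the marginals obtained from a fine rational grid of tables. A maximal $3\delta$-separated subset of them can be computed, is a $4\delta$-cover, and is no larger than any $\delta$-cover.

## 3 Compressing Models with Few Confounding Paths

This section constructs short covers. We first turn the bound on confounding paths into cuts.

**Lemma 1.** *Let $u$ precede $s$ in a topological order of $\mathcal D$. There are sets $L$ and $R$ of proper ancestors of $s$ and $u$, respectively, with $|L|+|R|\le2\tau(\mathcal D)+1$, such that every vertex is behind $L$ for the target $\mathrm{pa}(s)$ or behind $R$ for the target $\mathrm{pa}(u)$.*

*Proof.* Take a reversed copy and an ordinary copy of $\mathcal D$, with an arc from each vertex of the first to its twin in the second. Apply Menger's theorem between $\mathrm{pa}(s)$ in the first copy and $\mathrm{pa}(u)$ in the second. If the lemma fails, we obtain $2\tau+2$ pairs $(P_i,Q_i)$ of directed paths of $\mathcal D$, the two paths of a pair having the same first vertex. The $P_i$ are pairwise disjoint and end in $\mathrm{pa}(s)$, and the $Q_i$ are pairwise disjoint and end in $\mathrm{pa}(u)$. No path contains $s$, and no $Q_i$ contains $u$. Discard the pair, if any, whose $P_i$ contains $u$.

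Now repeatedly pick the topologically last vertex that lies on an unmatched $P_i$ and an unmatched $Q_j$. Match these two paths and keep their tails from that vertex on. In the end $P_i$ or $Q_i$ is matched for every $i$, so there are at least $\tau+1$ matches.

Suppose that the tail of $P_i$ from $w$ and the tail of $Q_j$ from $w'$ share a vertex $z$. Both paths were unmatched when the topologically later of $w,w'$ was picked, so $z$ is that vertex. Hence $P_i$ and $Q_j$ were matched to each other at $z$. The matches thus give $\tau+1$ internally disjoint confounding paths between $s$ and $u$, a contradiction. □

The regions behind different small cuts can overlap in complicated ways. The next lemma provides one partition that suits all of them. For $k\ge1$ let $p=(k+1)^k$, $K=1+kp$ and $g=2^{k+kp}$.

**Lemma 2.** *For every causal graph and target $Z$, the vertices can be partitioned into groups of rank at most $K$ such that, for every set $R$ of at most $k$ vertices, at most $g$ groups contain a vertex behind $R$.*

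*Proof.* Let $F$ be a flat and $C$ a smallest set that $F$ is behind. Then $\mathrm{cl}(C)=F$, and the children of every vertex of $F\setminus C$ are behind $C$. So at most $\mathrm{rank}(F)$ vertices of $F$ have a child outside $F$.

For a directed path $\pi$, let $F_\pi$ be the closure of the set consisting of its vertices and their children. Let $\mathcal F(w)$ be the family of those flats $F_\pi$ that have rank at most $k$, where $\pi$ starts at $w$. Extending $\pi$ by a vertex $v$, which necessarily lies in $F_\pi$, adds the children of $v$ to the flat. If $F_\pi\in\mathcal F(w)$, this changes the flat for at most $k$ vertices $v\in F_\pi$, and each change raises the rank. Hence $|\mathcal F(w)|\le1+k+\dots+k^k\le p$.

Set $F(w)=\mathrm{cl}(\{w\}\cup\bigcup\mathcal F(w))$, and put vertices with equal $F(w)$ into one group. Each group lies in its flat and so has rank at most $K$.

Let $w$ be behind $R$. We claim that $F(w)=\mathrm{cl}(C\cup\bigcup\mathcal F')$ for some $C\subseteq R$ and $\mathcal F'\subseteq\bigcup_{c\in R}\mathcal F(c)$. This leaves at most $g$ possibilities. The claim is clear for $w\in R$. Otherwise, let $C$ consist of the vertices at which paths from $w$ first meet $R$, and consider a path $\pi$ starting at $w$.

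- If $\pi$ avoids $R$, then its vertices and their children are behind $C$. Thus $F_\pi\subseteq\mathrm{cl}(C)$ and $F_\pi\in\mathcal F(w)$. Together these flats contain $C$ and $w$.
- If $\pi$ meets $R$, split it into a path $\pi_1$ avoiding $R$ and a path $\pi_2$ starting at some $c\in C$. Then $F_\pi=\mathrm{cl}(F_{\pi_1}\cup F_{\pi_2})$, and $F_\pi\in\mathcal F(w)$ implies $F_{\pi_2}\in\mathcal F(c)$.

The claim follows by letting $\mathcal F'$ consist of these flats $F_{\pi_2}$. □

We now run a network backwards. Given the values on $Z$, we sample the noise that produced them, taking each group's noise from near the start of a fixed list.

Suppose that every vertex $v$ computes its value from the values of its parents and an independent uniform $\xi_v\in[M]$. Let $a$ be the resulting assignment to $Z$. Let $\Gamma_1,\dots,\Gamma_h$ partition the vertices into groups of rank at most $K$, and write $\xi_j$ for the noise of $\Gamma_j$. For each $j$, draw an infinite list $\xi_j^1,\xi_j^2,\dots$ of independent uniform elements of $[M]^{\Gamma_j}$.

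**Lemma 3.** *There is a randomized procedure which, given the lists and an assignment $a$ of positive probability, selects indices $N_1,\dots,N_h$ such that:* (I) *for every $a$, the tuple $(\xi_j^{N_j})_j$ has the conditional distribution of $\xi$ given $a$, and* (II) *if $a$ is drawn from its distribution independently of the lists, then $\mathbb E\prod_{j\in J}\sqrt{N_j}\le(2B^K)^{|J|}$ for every $J\subseteq[h]$.*

*Proof.* Treat the groups in order. Let $p_j$ be the conditional distribution of $\xi_j$ given $a$ and the selected $\xi_{<j}$. Let $\Lambda_j$ be its density with respect to the uniform distribution. Following Li and El Gamal [2018], take a Poisson process $t_1<t_2<\cdots$ of rate 1 and let $N_j$ minimize the score $t_i/\Lambda_j(\xi_j^i)$.

The best scores of the different values $y$ are independent exponentials with rates $p_j(y)$. So $y$ wins with probability $p_j(y)$, which proves (I). The winning score $\theta$ has mean 1 and is independent of the winner. Given $y$ and $\theta$, the other points form a Poisson process of rate at most 1. In expectation, at most $\theta\Lambda_j(y)$ of them precede the winner.

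Writing $\Lambda_j$ for $\Lambda_j(\xi_j)$ from now on, we get $\mathbb E[N_j\mid a,\xi]\le1+\Lambda_j$. The indices are independent given $(a,\xi)$, so

$$\mathbb E\prod_{j\in J}\sqrt{N_j}\le\mathbb E\prod_{j\in J}\bigl(1+\sqrt{\Lambda_j}\bigr)=\sum_{I\subseteq J}\mathbb E\sqrt{\textstyle\prod_{j\in I}\Lambda_j}.$$

Fix $I$, and let $\xi_-$ be the noise of the groups outside $I$. Factor $P(\xi\mid a)$ once as $\prod_jp_j(\xi_j)$ and once as $P(\xi_-\mid a)P(\xi_I\mid a,\xi_-)$. As $a$ is a function of $\xi$, this gives

$$\prod_{j\in I}\Lambda_j=\frac{\Xi}{P(a\mid\xi_-)},\qquad\text{where}\quad\Xi=\prod_{j\notin I}\frac{P\bigl(\xi_j\mid a,(\xi_i)_{i<j,\,i\notin I}\bigr)}{p_j(\xi_j)}.$$

The $j$-th factor of $\Xi$ has conditional mean at most 1 given $(a,\xi_{<j})$, so $\mathbb E\,\Xi\le1$. The groups in $I$ are behind a set of at most $K|I|$ vertices, whose values together with $\xi_-$ determine $a$. Thus $a$ takes at most $B^{K|I|}$ values given $\xi_-$, and so $\mathbb E[1/P(a\mid\xi_-)]\le B^{K|I|}$. By Cauchy–Schwarz, the term for $I$ is at most $B^{K|I|/2}$, and (II) follows. □

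We can now prove the main technical result.

**Theorem 4.** *If $\tau(\mathcal D^Z)\le t$, then $(\mathcal D,Z)$ has a $\delta$-cover of length $B^{f(t)}(n/\delta)^{\mathcal O(1)}$.*

*Proof.* Let $k=2t+1$, take $K$ and $g$ as above, and set $\eta=\delta/(3n)$ and $M=\lceil B/\eta\rceil$. Fix a topological order of $\mathcal D^Z$ that ends in $r$.

Given a distribution for $\mathcal D$, we replace its tables in this order. Each new table has entries that are multiples of $1/M$, and is specified by a short record together with the earlier new tables. Each replacement moves the $Z$-marginal by at most $3\eta$. The marginals described by all possible sequences of records then form a $\delta$-cover.

Consider the step for a vertex $u$. The tables of the set $E$ of earlier vertices are fixed, and hence so is the distribution $P(a)$ of the assignment $a$ to $\mathrm{pa}(u)$. For functions of $a$ and $b\in[B]$, put $\langle\varphi,\psi\rangle=\sum_{a,b}P(a)\varphi(a,b)\psi(a,b)$ and $\|\varphi\|_1=\langle|\varphi|,1\rangle$.

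Every choice of tables for the later vertices, including $r$, defines a *test* $\varphi$. Here $\varphi(a,b)$ is the probability that $x_r=1$, given $a$, when $u$ is set to $b$. If $u$ has the table $T$, then $\Pr[x_r=1]=\langle T,\varphi\rangle$. Since $r$ can indicate any event on $Z$, it suffices to find a table $\tilde T$ with $|\langle T-\tilde T,\varphi\rangle|\le3\eta$ for all tests.

**Claim 1.** There is a set $\Phi$ of functions into $[0,1]$, depending only on the graph and the tables of $E$, such that $\log|\Phi|\le B^{\mathcal O(Kg)}(n/\eta)^{\mathcal O(1)}$ and every test is within $\|\cdot\|_1$-distance $\eta$ of $\Phi$.

To prove the claim, realize the tables of $E$ by uniform noise in $[M]$. Apply Lemmas 2 and 3 to $\mathcal D[E]$ with the target $\mathrm{pa}(u)$. For each later vertex $s$, take $L_s$ and $R_s$ from Lemma 1, applied in $\mathcal D^Z$. Let $W_s$ be the set of vertices with a directed path to $\mathrm{pa}(s)$ that avoids $L_s$. All parents of vertices in $W_s\cup\{s\}$ lie in $W_s\cup L_s$. Moreover, $W_s\cap E$ is behind $R_s$, so it meets a set $J_s$ of at most $g$ groups.

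Let $q=\lceil(2B^K)^{2g}(2nB/\eta)^2\rceil$. Call a run of the procedure *good* if $\prod_{j\in J_s}N_j\le q$ for every later $s$. By (II) and Markov's inequality, a run with random $a$ fails to be good with probability at most $\eta/(2B)$. The number of tuples $(N_j)_{j\in J_s}$ with product at most $q$ is at most

$$\sum_{(N_j)}\Bigl(q\Big/\prod_jN_j\Bigr)^2\le q^2(\pi^2/6)^g\le2^gq^2.$$

Now fix a test $\varphi$, and realize each later table as an independent random function from parent assignments to values. A *seed* $\sigma$ consists of these functions and of the first $q$ entries of every list. Given $(a,b)$, run the procedure, compute the values on $E$ from the selected noise, set $u$ to $b$, and evaluate the later vertices. Let $\varphi_\sigma(a,b)$ be the probability, conditional on $\sigma$, that the run is good and $x_r=1$.

By (I), we have $\|\varphi-\mathbb E_\sigma\varphi_\sigma\|_1\le\eta/2$. The average over $m=\lceil4B^2/\eta^2\rceil$ independent seeds has expected distance at most $B/\sqrt m\le\eta/2$ from $\mathbb E_\sigma\varphi_\sigma$. So $\varphi$ is within $\eta$ of an average of $m$ functions $\varphi_\sigma$. Let $\Phi$ be the set of all such averages, for all possible seeds.

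It remains to count the functions $\varphi_\sigma$. For a fixed seed, the value of a later vertex $s$ in a good run is a function of $b$, the values on $L_s$, and $(N_j)_{j\in J_s}$. This function has at most $B^{k+1}2^gq^2$ inputs, however large the table of $s$ is. These small functions allow us to evaluate the later vertices in order in every good run. Together with the first $q$ entries of the lists, they therefore determine $\varphi_\sigma$. This description takes $\mathcal O(nB^{k+1}2^gq^2\log B+nq\log M)$ bits, and the claim follows.

We construct $\tilde T$ by boosting, starting from the uniform table. While some $\varphi\in\Phi\cup-\Phi$ satisfies $\langle T-\tilde T,\varphi\rangle>\eta$, add $(\eta/B)\varphi$ to $\tilde T$ and project each row orthogonally onto the probability simplex. The quantity $\langle T-\tilde T,T-\tilde T\rangle$ is initially at most 1. It drops by at least $\eta^2/B$ in each round, because $\langle\varphi,\varphi\rangle\le B$. So there are at most $B/\eta^2$ rounds, and the record lists the functions used.

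At the end, the error is at most $\eta$ on $\Phi$, and hence at most $2\eta$ on every test. Rounding $\tilde T$ to multiples of $1/M$ by a fixed rule adds at most $\eta$. The $n$ records have total length $B^{\mathcal O(Kg)}(n/\delta)^{\mathcal O(1)}$. □

The proof gives $f(t)=2^{2^{\mathcal O(t\log t)}}$. For $\kappa$ we can do much better, by replacing the tables in an order dictated by the skeleton. Below, $N(A)$ is the set of neighbors of $A$ outside $A$.

**Lemma 5.** *Let $H$ be a graph with at most $t\ge1$ internally disjoint paths between any two vertices. Let $U$ be a set of at least two vertices and $r\in U$. There are $u\in U\setminus\{r\}$ and a set $A$ such that $A\cap U=\{u\}$, $|N(A)|\le2t(t+1)$, and no vertex of $U\setminus\{u\}$ has a neighbor in $A\setminus\{u\}$.*

*Proof.* For distinct $v,w$, delete the edge $vw$ if present, and then delete a minimum $v$–$w$ separator. Let $C_{vw}$ and $C_{wv}$ be the components of $v$ and $w$. By Menger's theorem, $|N(C_{vw})|\le t$ in $H$. Also, $w$ has no neighbor in $C_{vw}\setminus\{v\}$.

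Among the sets $A_0$ that avoid $r$, meet $U$ and satisfy $|N(A_0)|\le2t$, choose one minimizing $|A_0\cap U|$. Such sets exist, as $V(H)\setminus\{r\}$ is one. Suppose that $v,w\in A_0\cap U$ are distinct. One of the disjoint sets $C_{vw},C_{wv}$, say the first, contains at most $t$ vertices of $N(A_0)$. Then $A_0\cap C_{vw}$ has at most $2t$ neighbors and contains $v$ but not $w$, contradicting minimality.

So $A_0\cap U=\{u\}$ for some $u$. Let $A$ be the intersection of $A_0$ with the sets $C_{uw}$ for all $w\in N(A_0)\cap U$. It has at most $2t+2t^2$ neighbors and satisfies the other two conditions. □

**Theorem 6.** *If $t\ge1$ and $\kappa(\mathcal D^Z)\le t$, then $(\mathcal D,Z)$ has a $\delta$-cover of length $B^{\mathcal O(t^2)}(n/\delta)^{\mathcal O(1)}$.*

*Proof.* We again replace tables one at a time. Let $U$ consist of $r$ and the vertices not yet treated, and apply Lemma 5 to the skeleton of $\mathcal D^Z$. Split the vertices of $\mathcal D$ into $I=A\setminus\{u\}$, $S=(N(A)\cup\{u\})\setminus\{r\}$, and the rest $O$. We denote their assignments by $i,s,o$. Since $r\in U$, we have $Z\subseteq S\cup O$.

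Let $\alpha(i,s)$ be the product of the tables of $I$, and $\gamma(i,s,o)$ that of the tables of $S\setminus U$. Both are already fixed, and $\sum_i\alpha(i,s)=1$. For a table $T$ of $u$, which is a function of $(i,s)$, let

$$\Psi_T(s,o)=\sum_i\alpha(i,s)\,T(i,s)\,\gamma(i,s,o).$$

The remaining tables do not involve $i$. Their product is at most the product $\nu_s(o)$ of the tables of $O$, and each $\nu_s$ is a probability distribution. So replacing $T$ by $\tilde T$ moves the marginal on $S\cup O$ by at most $\frac12\sum_s\mathbb E_{\nu_s}|\Psi_T-\Psi_{\tilde T}|$.

Let $\eta=\delta/(nB^{|S|})$ and $m=\lceil8\ln(2B^n)/\eta^2\rceil$. For fixed $s$, every difference $\Psi_T-\Psi_{\tilde T}$ lies in the convex hull of the at most $2B^n$ functions $\pm\gamma(i,s,\cdot)$. For independent $o_1,\dots,o_m\sim\nu_s$, symmetrization, contraction and Massart's lemma [Shalev-Shwartz and Ben-David, 2014, Chapter 26] give

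$$\mathbb E\sup_\psi\Bigl(\mathbb E_{\nu_s}|\psi|-\frac1m\sum_j|\psi(o_j)|\Bigr)\le2\sqrt{2\ln(2B^n)/m}\le\eta,$$

where $\psi$ ranges over this hull. For each $s$, record points $o_1,\dots,o_m$ for which the supremum is at most $\eta$, together with the integers $\lfloor\Psi_T(s,o_j)/\eta\rfloor$. Let $\tilde T$ be a fixed representative of the tables consistent with this record. Then $\mathbb E_{\nu_s}|\Psi_T-\Psi_{\tilde T}|\le2\eta$ for every $s$, so the $Z$-marginal moves by at most $\delta/n$. The $n$ records have the claimed total length. □

## 4 Utilizing Covers for Causal Discovery

A short cover gives an independence test whose cost does not grow exponentially with the conditioning set.

**Lemma 7.** *Let $\delta=\varepsilon/(40B^2)$, and suppose that the marginal on $S\cup\{X\}$ is within $\delta$ of a member of a known finite set $\mathcal N$. For any further variable $Y$, the cases $\mathrm{dep}(X,Y\mid S)=0$ and $\mathrm{dep}(X,Y\mid S)\ge\varepsilon$ can be distinguished with error probability $\gamma$ from $\mathcal O(\delta^{-2}\log(B|\mathcal N|/\gamma))$ samples.*

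*Proof.* From this many samples, the minimum distance estimate finds, with probability $1-\gamma/2$, a member of $\mathcal N$ whose distance from the true marginal is at most $\delta$ plus three times the optimum [Devroye and Lugosi, 2001]. So we obtain $Q$ at distance at most $4\delta$. For every $x$,

$$\mathbb E_P|P(x\mid S)-Q(x\mid S)|\le\sum_s|P(x,s)-Q(x,s)|+\sum_s|P(s)-Q(s)|\le16\delta.$$

The $(x,y)$-term of $\mathrm{dep}$ is the absolute value of $\mathbb E[(\mathbf 1_{X=x}-P(x\mid S))\mathbf 1_{Y=y}]$. Substitute $Q(x\mid S)$ and average over fresh samples. By Hoeffding's inequality, all $B^2$ terms are estimated within $17\delta$ with probability $1-\gamma/2$. The total error is then below $\varepsilon/2$. □

The cover depends on the graph, which is unknown. However, it only depends on the part that has already been discovered. For an ancestral set $A$, call $S\subseteq A$ *safe* if $\tau(\mathcal D[A]^S)\le t$. Subsets of safe sets are safe. Adding an arc raises $\tau$ by at most one, so Theorem 4 applies to $(\mathcal D[A],S\cup\{X\})$ with the bound $t+1$, for every safe $S$ and every $X\in A$. The same holds for $\kappa$ and Theorem 6.

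**Theorem 8.** *There is an algorithm that receives $t\ge1$, $\varepsilon$, a topological order of the hidden graph $\mathcal D$, and $B^{f(t)}(n/\varepsilon)^{\mathcal O(1)}$ samples from an $\varepsilon$-detectable distribution for $\mathcal D$. With probability at least $0.9$, it outputs $\mathcal D$ if $\tau(\mathcal D)\le t$ and otherwise reports that $\tau(\mathcal D)>t$. The same holds for $\kappa$ with $B^{\mathcal O(t^2)}(n/\varepsilon)^{\mathcal O(1)}$ samples.*

*Proof.* Process the variables in order. Let $A$ be the set of predecessors of $Y$, so that $\mathcal D[A]$ is known. A safe set $S$ *passes* if Lemma 7 reports $\mathrm{dep}(X,Y\mid S)=0$ for every $X\in A\setminus S$. All tests for $Y$ share one fresh batch of samples. Taking $\gamma=1/(10n^22^n)$ makes all tests succeed with probability $0.9$, and costs only a polynomial factor.

If $S\supseteq\mathrm{pa}(Y)$, then all these dependencies vanish. Otherwise a missing parent has dependence at least $\varepsilon$. Thus a safe set passes exactly if it contains $\mathrm{pa}(Y)$. If some set passes, the smallest one is $\mathrm{pa}(Y)$. No set passes if and only if $\tau(\mathcal D[A\cup\{Y\}])>t$, and in that case we report failure of the bound. The proof for $\kappa$ is identical. □

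Without an order we will move between Markov equivalent graphs. This preserves $\kappa$, and it changes $\tau$ only moderately.

**Lemma 9.** *If $\mathcal D$ and $\mathcal D'$ are Markov equivalent, then $\tau(\mathcal D')\le3\tau(\mathcal D)+2$.*

*Proof.* Cliques have at most $\tau(\mathcal D)+2$ vertices, since the last two vertices of a clique have all others as common parents. Take internally disjoint confounding paths between $X$ and $Y$ in $\mathcal D'$. By (D2), the parents of $X$ in $\mathcal D'$ that are children of $X$ in $\mathcal D$ form a clique with $X$, and likewise for $Y$. So all but $2\tau(\mathcal D)+2$ of the paths keep both end arcs in $\mathcal D$.

The interior of such a path has no collider in $\mathcal D'$, and shortcutting it along a chord preserves this. We may therefore assume that the interior is an induced path. By (D2) it then has no collider in $\mathcal D$ either, so we obtain a confounding path in $\mathcal D$. □

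**Theorem 10.** *There is an algorithm that receives $t\ge\max(1,\tau(\mathcal D))$, $\varepsilon$, and $B^{f(t)}(n/\varepsilon)^{\mathcal O(1)}$ samples from an $\varepsilon$-faithful distribution for the hidden graph $\mathcal D$. With probability at least $0.9$, it outputs a graph Markov equivalent to $\mathcal D$. The same holds for $\kappa$ with $B^{\mathcal O(t^2)}(n/\varepsilon)^{\mathcal O(1)}$ samples.*

*Proof.* After replacing $t$ by $3t+2$, the bound holds throughout the equivalence class. In particular, no two vertices have more than $t$ common parents. We maintain a set $A$ and the graph $\mathcal D[A]$, for some member $\mathcal D$ of the class in which $A$ is ancestral. Each round uses fresh samples and adds one vertex. As before, we may assume that all tests succeed.

For $Y\notin A$, let $\partial Y$ be the set of vertices of $A$ that have a directed path to $Y$ with no other vertex in $A$. Given $\partial Y$, the variable $Y$ is independent of the rest of $A$. Conversely, a set $S\subseteq A$ does not d-separate $Y$ from any vertex of $\partial Y\setminus S$. The tests of Theorem 8 therefore find $\partial Y$ exactly when it is safe, which includes all sources of $\mathcal D-A$.

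Let $\Pi$ be inclusion-minimal among the sets found, and let $C=\{Y\notin A:\partial Y=\Pi\}$. If $W\notin A$ is an ancestor of $Y\in C$, then $\partial W\subseteq\Pi$ and hence $W\in C$. So $C$ contains a source of $\mathcal D-A$, and each such source has the parent set $\Pi$.

We *reject* $Y\in C$ if there is a set $S$ of at most $t+1$ vertices such that

1. $S$ d-separates $Y$ from a vertex of $\Pi$, or
2. $S$ d-separates two vertices, at least one of them in $C$, but $S\cup\{Y\}$ does not.

These conditions can be tested by Lemma 7, since the distributions on at most $t+3$ variables have a cover of length $B^{\mathcal O(t)}\log(1/\delta)$.

A source $Y\in C$ of $\mathcal D-A$ is not rejected. Rule 1 fails because $Y$ is adjacent to all of $\Pi$. In Rule 2, the ancestral set in (D1) contains a vertex with the parent set $\Pi$, so $\Pi$ is already a clique of the moral graph. Conditioning on $Y$ thus creates no new path.

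Now let $Y\in C$ be any vertex that is not rejected. Let $H$ consist of $Y$ and its ancestors outside $A$. Call $W\in H$ *regular* if $\mathrm{pa}(W)$ is the union of $\Pi$ and a possibly empty clique in $H$.

**Claim 2.** Every vertex of $H$ is regular.

Suppose not, and let $W$ be the first irregular vertex in a topological order. We use the following observation. If a vertex of $H$ is no later than $W$ and its parents in $H$ form a non-empty clique, then it has at most $t+1$ parents. This is because the last vertex of that clique is regular and shares all the other parents.

Suppose first that $W$ has non-adjacent parents $W_1,W_2\in H$, with $W_2$ the later one. Both are regular, so $|\Pi|\le t$. By this and the observation, $S=\mathrm{pa}(W_2)$ has size at most $t+1$. It d-separates $W_1$ from $W_2$, while adding $Y$ opens the path $W_1\to W\leftarrow W_2$. So Rule 2 rejects $Y$.

Otherwise the parents of $W$ in $H$ form a clique, and some $X\in\Pi$ is not a parent of $W$. The clique is non-empty since $\partial W=\Pi$. So $S=\mathrm{pa}(W)$ has size at most $t+1$, and it d-separates $X$ from $W$. As Rule 1 does not apply, $W\ne Y$ and $S$ does not d-separate $X$ from $Y$. Nor does $S$ block a directed path from $W$ to $Y$. By (D3), Rule 2 rejects $Y$. This proves the claim.

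By the claim, the skeleton of $\mathcal D[H]$ is chordal. A chordal graph has a perfect elimination order ending in any prescribed vertex. Hence we can reorient $H$ acyclically, without v-structures inside $H$, so that $Y$ has no parent in $H$. The whole graph stays acyclic because $A$ and $A\cup H$ are ancestral. Its v-structures are unchanged because every vertex of $H$ has exactly the parents $\Pi$ in $A$. By (D2), we may add $Y$ to $A$ with the parent set $\Pi$. □

## 5 Limits of Sample-Efficient Causal Discovery

We now show that the dependence on $\tau$ is unavoidable. In our constructions each variable is a tuple, and the different coordinates form independent networks on the same graph. A covariance present in one coordinate is then present in the product. The first coordinate will supply the margin.

**Lemma 11.** *Every ordered causal graph has a $1/(16n^2)$-detectable distribution over the domain $\{-1,1\}$.*

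*Proof.* Let $\beta=1/(8n^2)$, and let each variable have conditional mean $\beta$ times the sum of its parents. Flipping a variable $X$ changes its own table entry by a factor of at most $e^{4n\beta}$, and that of each child by at most $e^{4\beta}$. So its mean given all other variables is at most $\tanh(4n\beta)\le1/(2n)$ in absolute value.

Consequently, for $X\notin S$ we have $\mathrm{Var}(X\mid S)\ge1-1/(2n)$ and $|\mathrm{Cov}(X,W\mid S)|\le1/(2n)$ for all $W\ne X$. If $X\to Y$ is an arc and $S$ precedes $Y$, then

$$\mathbb E\,\mathrm{Cov}(X,Y\mid S)=\beta\sum_{W\in\mathrm{pa}(Y)}\mathbb E\,\mathrm{Cov}(X,W\mid S)\ge\beta/2.\qquad\square$$

Following Ganian *et al.* [2024], let $\mathcal L_m$ consist of two sinks $X,Y$ and their $m$ common parents $W_1,\dots,W_m$. To *distinguish* two graphs means to name the right one with probability $2/3$ for each of their admissible distributions.

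**Theorem 12.** (I) *Let $\mathcal D$ be any ordered causal graph with $\tau(\mathcal D)=m\ge1$, and let $B\ge4$. There is a graph with the same order, differing from $\mathcal D$ in one arc, such that distinguishing the two for $1/(16n^2)$-detectable distributions requires more than $\frac12\lfloor B/2\rfloor^{m/2}$ samples.*

(II) *For $B\ge16$, distinguishing $\mathcal L_m$ from $\mathcal L_m$ plus the arc $X\to Y$ for $1/(4m^2)$-faithful distributions requires more than $\frac12\lfloor B/8\rfloor^{m/2}$ samples.*

*Proof.* (I) Take $m$ internally disjoint confounding paths between $X$ and $Y$, where $X$ precedes $Y$. Let $\mathcal D^-$ and $\mathcal D^+$ be $\mathcal D$ without and with the arc $X\to Y$. The first coordinate follows Lemma 11 for $\mathcal D^-$.

In the second coordinate, the top vertices of the paths are independent and uniform in $[b]$, where $b=\lfloor B/2\rfloor$. Their values $w\in[b]^m$ are copied along the interiors of the paths, and vertices off the paths are constant. For a function $h:[b]^m\to\{1,2\}$, the distribution $P_h$ for $\mathcal D^-$ lets both $X$ and $Y$ output $h(w)$. The distribution $P^+$ for $\mathcal D^+$ lets $X$ be a fresh uniform bit, which $Y$ copies. In $P^+$ the arc $X\to Y$ has dependence at least $1/4$ for every conditioning set. So all these distributions have the required margin.

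For a uniformly random $h$, we can couple $N$ samples from $P_h$ with $N$ samples from $P^+$ so that they agree unless some $w$ repeats. A repetition has probability at most $N^2/(2b^m)$. This is at most $1/8$ for $N\le\frac12b^{m/2}$, which is too little to distinguish the graphs.

(II) Keep the second coordinate, now with $b=\lfloor B/8\rfloor$. Replace the first by three coordinates in which the $W_i$ are uniform signs.

In the first of these, $X$ copies a uniformly random $W_i$ and $Y$ is constant. Then $\mathrm{Cov}(W_i,X\mid S)=1/m$. If $S$ fixes $X=x$ and fixes sources with sum $z$, then two further sources have conditional covariance $-(m+xz)^{-2}\le-1/(4m^2)$. The next coordinate exchanges the roles of $X$ and $Y$. In the last one $X=Y=\prod_iW_i$, so $\mathrm{Cov}(X,Y\mid S)=1$ whenever $S$ misses a source.

This covers all d-connections of $\mathcal L_m$. The extra arc adds only that of $X$ and $Y$ given all sources, which $P^+$ provides. The coupling argument is unchanged. □

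**Corollary 13.** *Consider algorithms that receive a topological order and $\varepsilon$, and output the hidden graph with probability $0.9$ for every causal graph and every $\varepsilon$-detectable distribution. For a class $\mathcal C$ of causal graphs, some such algorithm stops within $(nB/\varepsilon)^c$ samples with probability $0.9$ on all members of $\mathcal C$, for a constant $c$, if and only if $\tau$ is bounded on $\mathcal C$.*

*Proof.* If $\tau$ is bounded, run the algorithm of Theorem 8 for $t=1,2,\dots$, reducing the error in stage $t$ to $2^{-t}/10$ by majority vote. Otherwise, apply Theorem 12(I) to a member with $\tau>2c$ and let $B$ grow. □

A skeleton with $\kappa$ internally disjoint paths between two vertices has an acyclic orientation with $\tau\ge\kappa-1$. For classes defined by their skeletons alone, the condition in Corollary 13 is therefore that $\kappa$ is bounded.

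Finally, we show that a broad class of algorithms cannot make Theorem 8 efficient. A *statistical query* [Kearns, 1998] asks for the mean of a function of all variables with values in $[-1,1]$, up to a given tolerance. This covers algorithms that access the data through approximate cell probabilities or moments. The proof follows the usual Fourier argument for parities.

**Theorem 14.** *For every sufficiently large $\ell$, there are two causal graphs with the same order, $n=\mathcal O(\ell^2)$ vertices and $\tau\le4$, such that distinguishing them for $1/(16n^2)$-detectable distributions with $B=4$ requires more than $2^{\ell/10}$ statistical queries of tolerance $2^{-\ell/10}$.*

*Proof.* Let $\mathcal D^-$ consist of a path $X=H_0\to H_1\to\dots\to H_\ell=Y$ and, for $1\le i<j\le\ell$, a source $W_{ij}=W_{ji}$ with children $H_i$ and $H_j$. A confounding path between $H_i$ and $H_j$ ends in the arc from $H_{i-1}$, ends in the arc from $H_{j-1}$, or has the top $W_{ij}$. Hence $\tau(\mathcal D^-)\le3$. Adding $X\to Y$ gives a graph $\mathcal D^+$ with $\tau\le4$.

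The first coordinate follows Lemma 11 for $\mathcal D^-$ in all our distributions, so we may average it out of every query. In the second coordinate, $X$ and the $W_{ij}$ are uniform bits. For a bit vector $s$ indexed by the pairs $ij$, the distribution $P_s$ for $\mathcal D^-$ sets $H_i=H_{i-1}+\sum_js_{ij}W_{ij}$ modulo 2. Each term occurs twice along the path, so $Y=X$. In the distribution $P^+$ for $\mathcal D^+$, the bits $H_1,\dots,H_{\ell-1}$ are independent and uniform, and $Y$ copies $X$. The margins hold as in Theorem 12.

The density of $P_s$ with respect to $P^+$ is $\sum_{I\subseteq[\ell-1]}\chi_{I,s}$, where

$$\chi_{I,s}=(-1)^{\sum_{i\in I}(H_i+H_{i-1})+\sum_{i\in I,\;j\in[\ell]\setminus I}s_{ij}W_{ij}}.$$

For fixed $I$ and uniform $s$, the function $\chi_{I,s}$ is uniformly distributed over $2^{|I|(\ell-|I|)}$ functions that are orthonormal under $P^+$. By Bessel's inequality and Cauchy–Schwarz, every query $\varphi$ satisfies

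$$\mathbb E_s\bigl|\mathbb E_{P_s}\varphi-\mathbb E_{P^+}\varphi\bigr|\le\sum_{i=1}^{\ell-1}\binom\ell i2^{-i(\ell-i)/2}\le4\ell\,2^{-\ell/4}.$$

Answer all queries according to $P^+$. By Markov's inequality, the first $2^{\ell/10}$ answers are also valid for a random $P_s$, except with probability $4\ell\,2^{-\ell/20}$. This tends to 0, so the algorithm cannot distinguish the graphs. □

## 6 Concluding Remarks

Under a covariance margin, large d-separating sets do not by themselves make causal discovery require much data. A bound on disjoint confounding paths gives fixed-parameter sample complexity, and for a known order such a bound is also necessary in the sense of Corollary 13.

Our algorithms use exhaustive search, and we make no claim about their practical efficiency. Three questions remain open. Can $f(\tau)$ be made linear, matching Theorem 12? Does bounded $\kappa$, which Theorem 14 does not cover, allow fixed-parameter running time? And which graphs are hard individually when the order is unknown and strong faithfulness is assumed?

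## References

[Brenner and Sontag, 2013] E. Brenner and D. Sontag. SparsityBoost: A new scoring function for learning Bayesian network structure. In *UAI*, 2013.

[Candès *et al.*, 2018] E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, 80(3), 2018.

[Canonne *et al.*, 2018] C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing conditional independence of discrete distributions. In *STOC*, 2018.

[Choo *et al.*, 2024] D. Choo, C. Squires, A. Bhattacharyya, and D. Sontag. Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141, 2024.

[Devroye and Lugosi, 2001] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[Franquesa Monés *et al.*, 2026] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

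[Friedman and Yakhini, 1996] N. Friedman and Z. Yakhini. On the sample complexity of learning Bayesian networks. In *UAI*, 1996.

[Ganian *et al.*, 2024] R. Ganian, V. Korchemna, and S. Szeider. Revisiting causal discovery from a complexity-theoretic perspective. In *IJCAI*, pages 3377–3385, 2024.

[Gao and Aragam, 2021] M. Gao and B. Aragam. Efficient Bayesian network structure learning via local Markov boundary search. In *NeurIPS*, 2021.

[Kearns, 1998] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6), 1998.

[Korhonen *et al.*, 2024] T. Korhonen, F. V. Fomin, and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. In *AISTATS*, 2024.

[Lauritzen *et al.*, 1990] S. Lauritzen, A. P. Dawid, B. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5), 1990.

[Li and El Gamal, 2018] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64(11), 2018.

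[Marx, 2006] D. Marx. Parameterized graph separation problems. *Theor. Comput. Sci.*, 351(3), 2006.

[Mason, 1972] J. H. Mason. On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.*, 25, 1972.

[Nisan and Wigderson, 1994] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 49(2), 1994.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[Robins and Ritov, 1997] J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16, 1997.

[Shah and Peters, 2020] R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48(3), 2020.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

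[Shiragur *et al.*, 2024] K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. In *ICML*, 2024.

[Spirtes *et al.*, 2000] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

[Sullivant *et al.*, 2010] S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.*, 38(3), 2010.

[Trevisan *et al.*, 2009] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

[Uhler *et al.*, 2013] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 41(2), 2013.

[Verma and Pearl, 1990] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

[Weißauer, 2019] D. Weißauer. On the block number of graphs. *SIAM J. Discrete Math.*, 33(1), 2019.
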